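# Minimax Estimation of Residual Moments under Heteroscedastic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** In the regression model $Y=f(X)+R$ with $X\in\mathbb R^m$, Evans & Jones (2008) estimate $\mathcal E(R^q)$ from $N$ observations with bias $\mathcal O(N^{-1/m})$, assuming that $R$ is independent of $X$. We remove this assumption and find the best possible rate for every $q\ge3$. Suppose that $X$ is supported on an unknown convex body, on which $f$ is Lipschitz, the density is Lipschitz and bounded away from zero, and $\mathcal E(R^{2q}|X)$ is bounded. Then the minimax root mean squared error has order $N^{-1/2}+N^{-2/(m+2)}$. The exponent $2/(m+2)$ becomes $3/(m+2)$ if $q\ge4$ and $\mathcal E(R^{q-1}|X)$ is Lipschitz. It becomes $4/(m+4)$ if $\mathcal E(R^{q-1}|X)$ and $\mathcal E(R^{q-2}|X)$ are both Lipschitz. More generally, we allow $f$ and the density a common Hölder exponent $\alpha\le1$, and these two conditional moments any exponents up to $\alpha$. Our upper and lower bounds then agree up to a constant, except in one boundary case where they differ by a factor $\log N$.

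**Keywords:** nonparametric regression, residual moments, heteroscedastic noise, difference-based methods, minimax rates

## 1. Introduction

The accuracy with which a response $Y\in\mathbb R$ can be predicted from an explanatory vector $X\in\mathbb R^m$ is governed by the residual, or *noise*, $R$ in the decomposition

$$Y=f(X)+R\qquad\text{where}\qquad f(X)=\mathcal E(Y|X)\tag{1.1}$$

The variance of $R$ is the smallest achievable mean squared error, and its higher moments describe the asymmetry and tails of the errors made by the best predictor. We ask how accurately these moments can be recovered from $N$ independent copies $(X_i,Y_i)$ of $(X,Y)$ when $f$ is unknown.

Evans & Jones (2008) introduced the estimator

$$\Gamma_N=\frac1N\sum_{i=1}^N\prod_{k=1}^q\big(Y_i-Y_{i(k)}\big)\tag{1.2}$$

where $X_{i(k)}$ is the $k$th nearest neighbour of $X_i$. Their main result (Theorem 3.2) bounds its bias by $\mathcal O(N^{-1/m})$ when $f$ is Lipschitz, $X$ has a smooth positive density and $R$ is independent of $X$. Together with their variance bound, this gives an error of order $N^{-1/2}+N^{-1/m}$. We show that suitably weighted products of differences achieve a polynomially smaller error in every dimension $m\ge3$, even when the distribution of $R$ depends on $X$, and we prove corresponding lower bounds for all estimators.

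Most related work concerns $q=2$. Liitiäinen *et al.* (2008, 2010) study nearest neighbour estimators of the residual variance for heteroscedastic noise, and Devroye *et al.* (2018) obtain a normal limit law for another such estimator. When the conditional variance is constant and $f$ has Hölder exponent $\alpha\le1$, the minimax rate is $N^{-1/2}+N^{-4\alpha/(m+4\alpha)}$, attained by using only very close pairs of points (Robins *et al.* 2008; Shen *et al.* 2020; Aronow & Lopatto 2026). Smoother regression functions are treated by Aronow & Lopatto (2026) and Dobriban *et al.* (2026). Robins *et al.* (2008, 2009, 2017) give upper and lower bounds for bilinear quantities such as the expected conditional covariance. For higher moments, Müller *et al.* (2004) obtain $\sqrt N$-consistent estimators when $m=1$ and the noise is independent of $X$. We know of no earlier determination of the minimax rate for $q\ge3$ with heteroscedastic noise.

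Our tools come from the estimation of integral functionals. We expand in Haar projections and discard the terms that are too noisy, as Kerkyacharian & Picard (1996), Tchetgen *et al.* (2008) and Mukherjee *et al.* (2015) do for nonlinear functionals of a density. We correct for the unknown density by U-statistics of high order, following Robins *et al.* (2008), and our lower bounds use random perturbations in the manner of Birgé & Massart (1995). An additional difficulty here is that the raw conditional moments $\mathcal E(Y^k|X)$ need not be continuous, and our faster rates rely on cancellation among the terms in the expansion of $(Y-f(X))^q$. The product in (1.2) preserves this cancellation.

### (a) Notation and Conditions

Write $\theta=\mathcal E(R^q)$ and $\mu_k(x)=\mathcal E(R^k|X=x)$. Fix integers $m\ge1$ and $q\ge3$, constants $a\ge1$ and $b,M>0$, and exponents

$$0<\alpha\le1,\qquad 0\le\beta_1,\beta_2\le\alpha$$

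For $\gamma>0$, a function $g$ is called $\gamma$-*Hölder* if $|g(x)-g(x')|\le b\|x-x'\|^\gamma$ on the support $S$ of $X$. For $\gamma=0$ the term imposes no condition. Let $\mathcal P$ be the class of distributions of $(X,Y)$ that satisfy the following.

- **A.1** The regression function $f$ is $\alpha$-Hölder.
- **A.2** The support $S$ is a convex body contained in $[0,1]^m$. The distribution $\Phi$ of $X$ has a density $\phi$ which is $\alpha$-Hölder and satisfies $1/a\le\phi\le a$ on $S$.
- **A.3** $\mu_{2q}(x)\le M$ for all $x\in S$.
- **A.4** $\mu_{q-1}$ is $\beta_1$-Hölder and $\mu_{q-2}$ is $\beta_2$-Hölder.

Both $S$ and $\phi$ are unknown. Since $\mu_1=0$, we always take $\beta_2=\alpha$ when $q=3$.

For $\alpha=1$, conditions A.1–A.3 correspond to conditions C.1–C.3 of Evans & Jones, with the support taken to be convex. This is the case in which they justify their positive density condition. Their independence condition makes every $\mu_k$ constant, so it implies A.4 with $\beta_1=\beta_2=1$. At the other extreme, A.4 is empty when $\beta_1=\beta_2=0$.

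Throughout, $C$ and the constants implied by $\mathcal O(\cdot)$ depend only on the parameters fixed above, and $N$ is sufficiently large in terms of these parameters. The volume of a set $Q\subset\mathbb R^m$ is written $|Q|$.

### (b) Optimal estimators

The minimax error is

$$\mathcal R_N=\inf_{\hat\theta}\ \sup_{\mathcal P}\ \big(\mathcal E(\hat\theta-\theta)^2\big)^{1/2}\tag{1.3}$$

where the infimum is over all estimators based on $N$ observations. Define

$$r_1=\frac{2(\alpha+\beta_1)}{m+2(\alpha+\beta_1)},\qquad r_2=\frac{3(2\alpha+\beta_2)}{2m+2(2\alpha+\beta_2)},\qquad r=\min\Big\{\frac12,\,r_1,\,r_2\Big\}\tag{1.4}$$

We call the parameters *exceptional* if $\beta_2=0$, $\beta_1<\alpha$ and $r_2\le r_1$ all hold. In §3 we prove that $\mathcal R_N$ has exact order $N^{-r}$ unless the parameters are exceptional, in which case it lies between constant multiples of $N^{-r}$ and $N^{-r}\log N$. Table 1 lists three cases with $\alpha=1$, none of which is exceptional.

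| Condition on the noise, in addition to A.3 | Order of $\mathcal R_N$ | Order $N^{-1/2}$ if and only if |
|---|---|---|
| none | $N^{-1/2}+N^{-2/(m+2)}$ | $m\le2$ |
| $\mu_{q-1}$ Lipschitz, $q\ge4$ | $N^{-1/2}+N^{-3/(m+2)}$ | $m\le4$ |
| $\mu_{q-1}$ and $\mu_{q-2}$ Lipschitz | $N^{-1/2}+N^{-4/(m+4)}$ | $m\le4$ |

*Table 1. Minimax rates for $\mathcal E(R^q)$, $q\ge3$, subject to A.1–A.3 with $\alpha=1$.*

The upper bound in the last row applies to independent noise. For even $q$, the upper bound in the middle row applies to conditionally symmetric noise, such as Gaussian noise with an arbitrary bounded variance function. Our lower bounds concern the whole class $\mathcal P$, and we do not claim optimality within these two subclasses.

The exponent $r_1$ reflects the information carried by close pairs of points, and has the form familiar from bilinear functionals (Robins *et al.* 2009). The exponent $r_2$ arises from close triples. For smooth integral functionals of a single Hölder density, the cubic term is no harder to estimate than the quadratic term (Mukherjee *et al.* 2015). The middle row of Table 1 shows that for residual moments it can determine the rate.

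## 2. Products of Differences

Let $(X_0,Y_0),\dots,(X_q,Y_q)$ be independent observations. Averaging first over $Y_1,\dots,Y_q$ and then over $Y_0$ gives the heteroscedastic form of an identity of Evans & Jones:

$$\mathcal E\Big(\prod_{k=1}^q(Y_0-Y_k)\,\Big|\,X_0,\dots,X_q\Big)=\sum_{B\subset\{1,\dots,q\}}\mu_{q-|B|}(X_0)\prod_{k\in B}\big(f(X_0)-f(X_k)\big)\tag{2.1}$$

The term $B=\emptyset$ is $\mu_q(X_0)$, and the others vanish when the points coincide. A typical point has its neighbours at distance about $N^{-1/m}$, but a random sample also contains pairs and triples that are much closer. We use these to estimate the bias at successively finer scales.

### (a) Cells

Take three disjoint blocks of $n=\lfloor N/3\rfloor$ observations. Let $K\subset S$ be the convex hull of the explanatory points in the first block, which is almost surely a convex body. Let $x^\circ$ be its centroid, and put $\|y\|_K=\inf\{s>0:x^\circ+y/s\in K\}$. The radial map

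$$\Psi(y)=x^\circ+\frac{\|y\|_\infty}{\|y\|_K}\,y,\qquad\Psi(0)=x^\circ$$

is a bijection from $[-1,1]^m$ to $K$. Put $k_0=\lfloor m^{-1}\log_2n\rfloor$. For $j\ge-k_0$, the *cells of level* $j$ are the images under $\Psi$ of the $2^{m(k_0+j)}$ equal dyadic subcubes of $[-1,1]^m$, with boundaries assigned so as to give nested partitions. Their nominal size is

$$h_j=2^{-j}n^{-1/m}$$

Let $\hat\phi$ be the histogram of the second block on the cells of level $-\lfloor k_0/2\rfloor$. Its value on such a cell $Q$ is the number of points in $Q$ divided by $n|Q|$, so it is constant on each cell of level $0$. If $\hat\phi$ vanishes on some cell, our final estimate is defined to be zero.

### (b) Weights

For $j\ge0$, let $P_j(z,x)=1/|Q|$ if $z$ and $x$ lie in the same cell $Q$ of level $j$, and $P_j(z,x)=0$ otherwise. Put $D_0=P_0$ and $D_j=P_j-P_{j-1}$ for $j\ge1$, and write $D_jg(z)=\int D_j(z,x)g(x)\,dx$. For a vector $\mathbf j=(j_0,\dots,j_L)$ of non-negative integers, define

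$$W_{\mathbf j}(x_0,\dots,x_L)=\int_K\prod_{k=0}^LD_{j_k}(z,x_k)\,dz\tag{2.2}$$

This vanishes unless all its arguments lie in one cell of level $0$. For $L\ge q$, let $U_{\mathbf j}$ be the average of

$$H_{\mathbf j}=\hat\phi(X_0)^{-L}\,W_{\mathbf j}(X_0,\dots,X_L)\prod_{k=1}^q(Y_0-Y_k)\tag{2.3}$$

over all ordered $(L+1)$-tuples of distinct observations from the third block, where $H_{\mathbf j}=0$ if $X_0\notin K$.

Each of $X_1,\dots,X_L$ contributes a factor $u=\phi/\hat\phi$ to the expectation of (2.3). To cancel these factors, put $d=\lceil4m/\alpha\rceil$ and define coefficients $\lambda_L$ by the polynomial identity

$$\sum_{L=q}^{q+d}\lambda_L(1+w)^L=(1+w)^q\sum_{i=0}^d\binom{q+i-1}{i}(-w)^i\tag{2.4}$$

The last sum is the Taylor polynomial of $(1+w)^{-q}$. Hence (2.4) has constant term $1$, and its coefficients of $w,\dots,w^d$ are zero.

The *type* of $\mathbf j$ is the list $\tau=(l_1,\dots,l_p)$ of its non-zero entries in non-increasing order. If the largest entry $l_1\ge1$ occurs only once, then $W_{\mathbf j}=0$. Indeed, the corresponding factor in (2.2) integrates to zero over each cell of level $l_1-1$, and the other factors are constant on such cells. We therefore consider only the empty type $\emptyset$ and the types with $2\le p\le q+d+1$ and $l_1=l_2$. The *level* and *cost* of a type are

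$$l=l(\tau)=l_1\qquad\text{and}\qquad c=c(\tau)=l_2+\dots+l_p$$

and both are zero for $\emptyset$. Collecting the terms of each type, we define

$$V_\tau=\sum_{L=q}^{q+d}\lambda_L\sum_{\mathbf j=(j_0,\dots,j_L)\text{ of type }\tau}U_{\mathbf j}\tag{2.5}$$

The number of terms in (2.5) is bounded uniformly in $\tau$.

### (c) The estimator

Put $\beta=\min\{\beta_1,\beta_2\}$. The standard deviation of $V_\tau$ will be controlled by $\sigma_\tau=n^{-1/2}2^{mc/2}$. For $\tau\ne\emptyset$, the bias incurred by omitting $V_\tau$ will be controlled by

$$\delta_\tau=\mathbf 1_{\{p=2\}}\,h_l^{\alpha+\beta_1}+\mathbf 1_{\{p\le3\}}\,h_0^{2\alpha}\,2^{-\alpha c}\,h_l^{\beta}+h_0^{3\alpha}\,2^{-\alpha c}\tag{2.6}$$

Accordingly we retain the types in the finite set

$$\mathcal T=\{\emptyset\}\cup\{\tau\neq\emptyset:\sigma_\tau\le\delta_\tau\}\tag{2.7}$$

In one case a different choice saves a logarithm. If $\beta_1=\alpha$, $\beta_2=0$ and $r_2\le r_1$ (the last condition then means that $m\ge4\alpha$), let $J$ be the least non-negative integer with $h_J\le n^{-3/(2m+4\alpha)}$, and take instead

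$$\mathcal T=\{\tau:l\le J,\ p\le3\}\cup\{\tau:l\le J,\ p\ge4,\ \sigma_\tau\le\delta_\tau\}\tag{2.8}$$

which also contains $\emptyset$.

It remains to account for the points outside $K$. Divide $\mathbb R^m$ into a grid of cubes $Q$ of side $\ell=n^{-1/(m+4)}$, and let $n_E$ be the number of third-block points in $E=Q\setminus K$. If $n_E>q$, let $U_E$ be the average of $\prod_{k=1}^q(Y_0-Y_k)$ over all ordered $(q+1)$-tuples of distinct third-block observations in $E$. Our estimator $\Gamma_N^*$ is

$$Z+\sum_{\tau\in\mathcal T}V_\tau\qquad\text{where}\qquad Z=\sum_{E:\,n_E>q}\frac{n_E}{n}\,U_E\tag{2.9}$$

truncated to the interval $[-N,N]$.

## 3. Asymptotic Results

### (a) Upper bound

We begin with the quantities determined by the first two blocks. The first assertion below is a weak form of known bounds for random polytopes (see Brunel 2020), and we include the short covering argument.

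**Lemma 3.1.** *Subject to A.2, there is an event $G$ of probability at least $1-n^{-3}$, determined by the first two blocks, on which:*

1. $\Phi(S\setminus K)\le C\ell^2$;
2. *every cell $Q$ of level $j$ has diameter at most $Ch_j$, and $h_j^m/C\le|Q|\le Ch_j^m$;*
3. *$|u-1|\le Cn^{-\alpha/(8m)}\le1/2$ on $K$.*

*Proof.* For $m\ge2$, the non-empty compact convex subsets of $[0,1]^m$ have an $\varepsilon$-net in the Hausdorff metric with at most $\exp(C\varepsilon^{-(m-1)/2})$ elements (Bronshtein 1976). The weaker bound $\exp(C\varepsilon^{-m/2})$ clearly holds for $m=1$ as well. Take $\varepsilon=\ell^2$, and let $F^\varepsilon$ denote the closed $\varepsilon$-neighbourhood of a set $F$. The probability that the first block lies in $F^\varepsilon$ for some member $F$ of the net with $\Phi(F^\varepsilon)\le1-\varepsilon$ is at most

$$\exp\big(C\varepsilon^{-m/2}-n\varepsilon\big)=\exp\big(Cn^{m/(m+4)}-n^{(m+2)/(m+4)}\big)$$

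Some member of the net satisfies $K\subset F^\varepsilon\subset K^{2\varepsilon}$, and $|K^{2\varepsilon}\setminus K|\le C\varepsilon$ by Steiner's formula. Outside the event just described we therefore have $\Phi(K)\ge1-C\varepsilon$, which is (1).

It follows that $|K|\ge1/(2a)$, so $K$ has width at least $1/C$ in every direction. By a classical theorem of Minkowski, the distance from the centroid of a convex body to a supporting hyperplane is at least $1/(m+1)$ times the corresponding width. Thus $K$ contains a ball of radius $1/C$ about $x^\circ$, so $\|\cdot\|_K$ is $C$-Lipschitz and comparable to the Euclidean norm. The map $\Psi-x^\circ$ and its inverse $y\mapsto y\|y\|_K/\|y\|_\infty$ are positively homogeneous, and are bounded and Lipschitz on the unit sphere. Both are therefore $C$-Lipschitz, which gives (2).

Each of the at most $n$ histogram cells now has probability at least $n^{-1/2}/C$. By Chernoff's inequality, all their counts have relative error at most $n^{-1/8}$, except with probability at most $2n\exp(-n^{1/4}/C)$. Since $\phi$ varies by at most $Cn^{-\alpha/(2m)}$ on each such cell, (3) follows. $\square$

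In Lemmas 3.2–3.4 we assume A.1–A.4, condition on the first two blocks and suppose that $G$ occurs. Then $\hat\phi$ is bounded above and below, and $|u(x)-u(x')|\le C\|x-x'\|^\alpha$ on each cell of level $0$. Moreover

$$|D_j(z,x)|\le Cn2^{mj},\qquad\int|D_j(z,x)|\,dx\le2,\qquad\int|D_j(z,x)|\,dz\le2\tag{3.1}$$

For $j\ge1$, the function $D_j(z,\cdot)$ has integral zero and is supported on the cell $Q$ of level $j-1$ that contains $z$, so

$$|D_jg(z)|\le2\sup_{x\in Q}|g(x)-g(z)|\tag{3.2}$$

By A.1 and A.3, the functions $\mu_0,\dots,\mu_q$ are bounded, as is the conditional second moment of $\prod_{k=1}^q(Y_0-Y_k)$ given the explanatory points.

**Lemma 3.2.** *For every type $\tau$, $\operatorname{var}(V_\tau)\le C\sigma_\tau^2$.*

*Proof.* It suffices to consider one $U_{\mathbf j}$ of type $\tau$. For non-empty $A\subset\{0,\dots,L\}$, let $H_A$ be the conditional expectation of $H_{\mathbf j}$ given the observations in the positions $A$. Disjoint tuples give independent terms. If two tuples share exactly $k\ge1$ observations, in positions $A$ and $A'$ respectively, the covariance of their terms is at most $(\mathcal EH_A^2\,\mathcal EH_{A'}^2)^{1/2}$. Such pairs form a fraction $\mathcal O(n^{-k})$ of all pairs of tuples, so

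$$\operatorname{var}(U_{\mathbf j})\le C\sum_{A\ne\emptyset}n^{-|A|}\,\mathcal EH_A^2\tag{3.3}$$

Fix the explanatory points $x_k$, $k\in A$, and apply Minkowski's inequality to the integral over the remaining explanatory points. By (3.1), the conditional root mean square of $H_A$ is at most $C\omega_A$, where

$$\omega_A=\int_K\prod_{k\in A}|D_{j_k}(z,x_k)|\,dz$$

The integral of $\omega_A$ over its arguments is at most $C$. To bound its supremum, integrate one factor of highest level with respect to $z$ and bound the others by (3.1). The levels of these others sum to at most $c(\tau)$, so $\omega_A\le Cn^{|A|-1}2^{mc}$. Hence $\mathcal EH_A^2\le C\int\omega_A^2\le Cn^{|A|-1}2^{mc}$, and the result follows from (3.3). $\square$

The next lemma is the central estimate, and explains why only $\mu_{q-1}$ and $\mu_{q-2}$ need to be smooth. Let $\theta_K=\int_K\mu_q\phi$.

**Lemma 3.3.** *There are numbers $\Delta_\tau$ such that, uniformly in $\tau$,*

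$$\mathcal E(V_\tau)=\theta_K\mathbf 1_{\{\tau=\emptyset\}}+\Delta_\tau+\mathcal O(n^{-1/2})\tag{3.4}$$

$$|\Delta_\tau|\le C\delta_\tau\qquad(\tau\ne\emptyset)\tag{3.5}$$

$$\Big|\sum_{\tau:\,l(\tau)\le J}\Delta_\tau\Big|\le Ch_J^{\alpha+\beta_1}\qquad\text{for every integer }J\ge0\tag{3.6}$$

*Proof.* Since $\hat\phi$ is constant on cells of level $0$, identity (2.1) gives $\mathcal E(U_{\mathbf j})=\sum_BI_{\mathbf j,B}$, where

$$I_{\mathbf j,B}=\int W_{\mathbf j}(x_0,\dots,x_L)\,(\phi\mu_{q-|B|})(x_0)\prod_{k\in B}\big(f(x_0)-f(x_k)\big)\prod_{k=1}^Lu(x_k)\,dx_0\cdots dx_L\tag{3.7}$$

Define $\Delta_\tau$ to be the total contribution to $\mathcal E(V_\tau)$ of the terms with $B\ne\emptyset$.

*Proof of (3.4).* Put $w=u-1$, so that $D_ju=\mathbf 1_{\{j=0\}}+D_jw$ on $K$. Expanding the product over $k=1,\dots,L$ gives

$$\sum_{(j_0,\dots,j_L)\text{ of type }\tau}I_{\mathbf j,\emptyset}=\sum_{i=0}^L\binom LiF_i,\qquad F_i=\sum_{(j_0,\dots,j_i)\text{ of type }\tau}\int_KD_{j_0}(\phi\mu_q)\prod_{k=1}^iD_{j_k}w\,dz$$

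Here $F_i$ does not depend on $L$. After we multiply by $\lambda_L$ and sum over $L$, the coefficient of $F_i$ is the coefficient of $w^i$ in (2.4). This is $1$ for $i=0$ and $0$ for $1\le i\le d$. Now $F_0=\theta_K\mathbf 1_{\{\tau=\emptyset\}}$, while for $i>d$ Lemma 3.1 gives $|F_i|\le C\sup|w|^i\le Cn^{-1/2}$.

*Proof of (3.5).* Let $\mathbf j$ have type $\tau\ne\emptyset$, and let $t=|B|\ge1$. Set $\beta_t=0$ for $t\ge3$. The function $g=\phi\mu_{q-t}$ is bounded and satisfies $|g(x)-g(z)|\le C\|x-z\|^{\beta_t}$ for $x\neq z$, because $\beta_t\le\alpha$. We have

$$I_{\mathbf j,B}=\int_K\int D_{j_0}(z,x)\,g(x)\prod_{k=1}^LA_k(z,x)\,dx\,dz\tag{3.8}$$

where $A_k(z,x)=D_{j_k}u(z)$ for $k\notin B$, and

$$A_k(z,x)=\int D_{j_k}(z,y)\big(f(x)-f(y)\big)u(y)\,dy\qquad\text{for }k\in B$$

Put $a_k=h_{j_k}^\alpha$ if $j_k>0$, and $a_k=1$ otherwise. For $x$ and $z$ in the same cell of level $0$, (3.1) and (3.2) give

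$$|A_k(z,x)|\le Ca_k,\qquad|A_k(z,x)-A_k(z,z)|\le Ca_k\|x-z\|^\alpha\tag{3.9}$$

The second bound holds because the difference is either zero or $(f(x)-f(z))D_{j_k}u(z)$. In addition,

$$|A_k(z,x)|\le Ch_0^\alpha\qquad\text{if }k\in B\text{ and }j_k=0\tag{3.10}$$

Let $\Pi=\prod_{i=1}^ph_{l_i}^\alpha=h_0^{(p-1)\alpha}2^{-\alpha c}h_l^\alpha$. If $j_0=0$, then $\prod_{k=1}^La_k=\Pi$, so $|I_{\mathbf j,B}|\le C\Pi$.

If $j_0>0$, then $\prod_{k=1}^La_k=\Pi h_{j_0}^{-\alpha}$, and (3.10) applies to at least $v=\max\{t-p+1,0\}$ indices. Apply (3.2) to the inner integral in (3.8). The increment of $g$ is multiplied by all the $A_k$, and the increment of $\prod_kA_k$ is bounded using (3.9). This yields

$$|I_{\mathbf j,B}|\le C\,\Pi\,h_{j_0}^{-\alpha}\big(h_0^{v\alpha}h_{j_0}^{\beta_t}+h_{j_0}^\alpha\big)$$

Since $h_{j_0}\ge h_l$ and $\beta_t\le\alpha$, in both cases we obtain

$$|I_{\mathbf j,B}|\le C\,h_0^{(p-1)\alpha}\,2^{-\alpha c}\big(h_0^{v\alpha}h_l^{\beta_t}+h_l^\alpha\big)\tag{3.11}$$

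We compare this with (2.6).

- If $p\ge4$ or $t\ge3$, then (3.11) is at most $Ch_0^{3\alpha}2^{-\alpha c}$, apart from a term $Ch_l^{2\alpha}$ when $p=2$.
- If $p=3$ and $t\le2$, it is at most $Ch_0^{2\alpha}2^{-\alpha c}h_l^\beta$.
- If $p=2$ and $t=2$, it is at most $Ch_0^{2\alpha}2^{-\alpha c}h_l^{\beta}+Ch_l^{2\alpha}$.
- If $p=2$ and $t=1$, it is at most $Ch_l^{\alpha+\beta_1}$.

Here we have used $c=l$ when $p=2$. As $h_l^{2\alpha}\le h_l^{\alpha+\beta_1}$, each of these bounds is at most $C\delta_\tau$.

*Proof of (3.6).* Summing (3.7) over $\mathbf j\in\{0,\dots,J\}^{L+1}$ replaces $W_{\mathbf j}$ by $\int_K\prod_kP_J(z,x_k)\,dz$. This kernel is non-negative and symmetric, has total integral $|K|\le1$, and vanishes unless all its arguments lie in one cell $Q$ of level $J$. The terms with $|B|\ge2$ therefore contribute $\mathcal O(h_J^{2\alpha})$.

For $B=\{k\}$, write $\phi(x_0)=\hat\phi(x_0)u(x_0)$. If $\mu_{q-1}$ were constant on $Q$, the integrand would be antisymmetric in $x_0$ and $x_k$, and its integral over $Q^{L+1}$ would be zero. We may thus subtract from $\mu_{q-1}$ its value at a point of $Q$, so these terms contribute $\mathcal O(h_J^{\alpha+\beta_1})$. $\square$

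**Lemma 3.4.** *The root mean square of $Z-(\theta-\theta_K)$ is at most $Cn^{-r}$.*

*Proof.* Put $s=\alpha+\beta_1\le2$. Condition further on which of the sets $K$ and $E$ contains each third-block point. The $U_E$ are then independent, and $\operatorname{var}(U_E)\le C/n_E$ by the argument for (3.3). Let $f_E$ and $\theta_E$ be the means of $f(X)$ and $\mu_q(X)$ given $X\in E$. By (2.1),

$$\mathcal E(U_E)=\sum_{t=0}^q\binom qt\,\mathcal E\big(\mu_{q-t}(X)(f(X)-f_E)^t\,\big|\,X\in E\big)=\theta_E+\mathcal O(\ell^s)$$

because a constant may be subtracted from $\mu_{q-1}$ in the term $t=1$. The sets with $n_E\le q$ contain at most $C\ell^{-m}=Cn\ell^4$ points altogether. Hence

$$Z=\sum_E\frac{n_E}n\,\theta_E+\mathcal O\Big(\ell^s\sum_E\frac{n_E}n\Big)+\mathcal O(\ell^4)+Z'\qquad\text{with}\qquad\mathcal E(Z'^2)\le C/n$$

Now remove the further conditioning. The first sum is an average of $n$ independent bounded variables with mean $\theta-\theta_K$. By Lemma 3.1, $\sum_En_E/n$ has root mean square at most $C\ell^2+n^{-1/2}$. The total error is therefore at most $C(n^{-1/2}+n^{-(2+s)/(m+4)})$.

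If $m\le2s$, then $(2+s)/(m+4)\ge1/2$. If $m>2s$, then $(2+s)/(m+4)\ge r_1$, because $(2+s)(m+2s)-2s(m+4)=(2-s)(m-2s)\ge0$. $\square$

**Lemma 3.5.** *The sum $\sum_{\tau\ne\emptyset}\min\{\delta_\tau,\sigma_\tau\}$ is at most $Cn^{-r}\log n$. It is at most $Cn^{-r}$ if $\beta_2>0$, or if $r_2>r_1$, or if it is restricted to types with $p\ge4$.*

*Proof.* We have $\delta_\tau\le3\cdot2^{-\alpha c}$, and at most $(k+1)^{q+d}$ types have cost $k$ or less. With $c_n=(2/\alpha)\log_2n$, it follows that

$$\sum_{\tau:\,c(\tau)>c_n}\delta_\tau\le C/n\tag{3.12}$$

We may therefore assume that $c\le c_n$, and treat the three terms of (2.6) separately. For $s,t,\eta>0$, summing two geometric series from the point where they cross gives

$$\sum_{c\ge0}\min\big\{\eta h_0^{ts}2^{-sc},\ n^{-1/2}2^{mc/2}\big\}\le C_{m,s}\,\eta^{m/(m+2s)}\,n^{-(t+1)s/(m+2s)}\tag{3.13}$$

For the first term there is at most one type of each cost. Taking $t=1$, $s=\alpha+\beta_1$ and $\eta=1$ in (3.13) gives $Cn^{-r_1}$.

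For the third term, taking $t=3$, $s=\alpha$ and $\eta=1$ gives $C(\log n)^{q+d}n^{-4\alpha/(m+2\alpha)}$. This is $\mathcal O(n^{-r_1})$, because $r_1\le4\alpha/(m+4\alpha)$. It is the only term present when $p\ge4$.

For the second term, a type with $p\le3$ is determined by $c$ and the integer $e=2l-c\in[0,c]$. The term equals $2^{-\beta e/2}h_0^{2s}2^{-sc}$ with $s=\alpha+\beta/2$. By (3.13) with $t=2$, its contribution is at most

$$Cn^{-\rho(\beta)}\sum_{0\le e\le c_n}2^{-\beta em/(2m+4s)}\qquad\text{where}\qquad\rho(\gamma)=\frac{3(2\alpha+\gamma)}{2m+2(2\alpha+\gamma)}$$

The sum over $e$ is bounded if $\beta>0$, and is $\mathcal O(\log n)$ if $\beta=0$. Now $\rho(\beta_2)=r_2$, and

$$\rho(\beta_1)>r_1\tag{3.14}$$

since clearing denominators reduces this to $m(2\alpha-\beta_1)+2(\alpha+\beta_1)(2\alpha+\beta_1)>0$. Thus $\rho(\beta)\ge r$ in all cases. If $\beta=0$ and either $\beta_2>0$ or $r_2>r_1$, then $\rho(\beta)>r_1$ and the logarithm is absorbed. $\square$

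We can now bound the error of our estimator.

**Theorem 3.6.** *Subject to A.1–A.4, if the parameters are not exceptional then*

$$\big(\mathcal E(\Gamma_N^*-\mathcal E(R^q))^2\big)^{1/2}\le CN^{-r}\tag{3.15}$$

*If they are exceptional, the same bound holds with an additional factor $\log N$.*

*Proof.* Since $|\theta|\le M^{1/2}\le N$, truncation cannot increase the error, and the complement of $G$ contributes at most $4N^2n^{-3}\le C/N$ to the mean squared error. On $G$, Lemmas 3.2–3.4 and the inequality $\sigma_\tau\ge n^{-1/2}$ bound the conditional root mean squared error by

$$Cn^{-r}+C\sum_{\tau\in\mathcal T}\sigma_\tau+\Big|\sum_{\tau\in\mathcal T}\Delta_\tau\Big|\tag{3.16}$$

By (3.5) and (3.12), the series $\sum_\tau\Delta_\tau$ converges absolutely, and letting $J\to\infty$ in (3.6) gives

$$\sum_\tau\Delta_\tau=0\tag{3.17}$$

For the choice (2.7), it follows that (3.16) is at most $Cn^{-r}+C\sum_{\tau\ne\emptyset}\min\{\delta_\tau,\sigma_\tau\}$. Lemma 3.5 now proves the theorem in every case except that in which (2.8) is used.

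In that case $m\ge4\alpha$, so $h_J$ is within a factor $2$ of $n^{-3/(2m+4\alpha)}$, and $r_2=3\alpha/(m+2\alpha)$. The retained types with $p\le3$ satisfy

$$\sum\sigma_\tau\le n^{-1/2}\sum_{0\le l_2,l_3\le J}2^{m(l_2+l_3)/2}\le Cn^{-3/2}h_J^{-m}\le Cn^{-r_2}$$

By (3.6), the sum of $\Delta_\tau$ over all types with $l\le J$ is $\mathcal O(h_J^{2\alpha})=\mathcal O(n^{-r_2})$. Each type with $l\le J$ and $p\ge4$, whether retained or omitted, adds at most $C\min\{\delta_\tau,\sigma_\tau\}$ to (3.16). By Lemma 3.5 these additions sum to $\mathcal O(n^{-r})$. $\square$

In particular, (3.15) bounds the bias of $\Gamma_N^*$. For $\alpha=1$ and $m\ge3$ we have $r\ge2/(m+2)>1/m$, so this improves on the bias bound of Evans & Jones. For $m\le2$ both estimators have root mean squared error $\mathcal O(N^{-1/2})$, and we claim no improvement in the bias.

### (b) Lower bound

**Theorem 3.7.** *There is a constant $c_0>0$, depending only on the parameters of $\mathcal P$, such that for all sufficiently large $N$ and every estimator $\hat\theta$,*

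$$\sup_{\mathcal P}\ \Pr\big(|\hat\theta-\mathcal E(R^q)|\ge c_0N^{-r}\big)\ge\frac13\tag{3.18}$$

*This remains true if $X$ is known to be uniformly distributed on $[0,1]^m$.*

*Proof.* We use the method of two fuzzy hypotheses (Tsybakov 2009, ch. 2). Let $X$ be uniform on $[0,1]^m$. Let $\nu$ be the uniform distribution on $q+1$ equally spaced points, symmetric about zero and lying in an interval of length $M^{1/(2q)}$. Condition A.3 holds whenever $Y$ takes only these values. Since the Vandermonde matrix is invertible, there are functions $e_0,\dots,e_q$ on these points with

$$\int y^ke_i(y)\,d\nu(y)=\mathbf 1_{\{k=i\}}\qquad(0\le i,k\le q)$$

Let $\kappa\in(0,1)$ be a small constant with $\kappa\max_{i,y}|e_i(y)|\le1/4$. The constants $C$ below do not depend on $\kappa$.

Suppose first that $r=1/2$. Let $Y$ be independent of $X$, with density $1\pm\kappa N^{-1/2}e_q$ relative to $\nu$. Both distributions belong to $\mathcal P$, and their values of $\theta$ differ by $2\kappa N^{-1/2}$. The squared Hellinger distance between their $N$-fold products is at most $C\kappa^2$. For small $\kappa$ the total variation distance is thus at most $1/4$, which gives (3.18).

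Otherwise $r=r_t<1/2$ for some $t\in\{1,2\}$. When $q=3$ we have $r_2=\rho(\alpha)\ge\rho(\beta_1)>r_1$ by (3.14), so in every case $q-t\ge2$. Put $s=t\alpha+\beta_t$. Then $r_t=(t+1)s/(tm+2s)$, and the inequality $r_t<1/2$ means that $m>2s$. Define

$$h=\big\lceil N^{(t+1)/(tm+2s)}\big\rceil^{-1},\qquad\eta=\kappa h^\alpha,\qquad\varepsilon=\kappa h^{\beta_t}$$

so that $Nh^m\le1$. Divide $[0,1]^m$ into cubes of side $h$, and let $\psi(x)$ be the distance from $x$ to the boundary of its cube, divided by $h$.

To each cube attach an independent copy of a pair $(\xi,\zeta)$, where $\zeta$ is a uniform random sign. If $t=1$, let $\xi=\zeta$. If $t=2$, let $\xi=0$ when $\zeta=-1$, and let $\xi$ be a uniform random sign when $\zeta=1$. In both cases

$$\zeta^2=1,\qquad\mathcal E(\zeta\xi^i)=0\quad(0\le i<t),\qquad\mathcal E(\zeta\xi^t)\ge\tfrac12\tag{3.19}$$

We define two priors, labelled $+$ and $-$, by giving $Y$ the conditional density

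$$1+\eta\,\xi\,\psi(x)\,e_1(y)\pm\varepsilon\,\zeta\,\psi(x)\,e_{q-t}(y)\tag{3.20}$$

relative to $\nu$, where $(\xi,\zeta)$ is the pair attached to the cube containing $x$.

*The priors are supported on $\mathcal P$.* Since $q-t\ge2$, we have $f=\eta\xi\psi$. For $k\le q$,

$$\mu_k=\pi_k(f)\pm\binom k{q-t}(-f)^{k-q+t}\,\varepsilon\zeta\psi\tag{3.21}$$

where $\pi_k(z)=\int(y-z)^k(1+ze_1(y))\,d\nu(y)$ is a fixed polynomial, and the second term is absent if $k<q-t$.

The functions $\xi\psi$, $\zeta\psi$ and $\xi\zeta\psi^2$ vanish on the boundaries of the cubes, are bounded by $1$ and are $C/h$-Lipschitz. For $0<\gamma\le1$, their $\gamma$-Hölder constants are therefore at most $Ch^{-\gamma}$. Hence $f$, $\pi_k(f)$ and $f\varepsilon\zeta\psi$ have $\gamma$-Hölder constant at most $C\kappa$ for every $0<\gamma\le\alpha$. The only other term in $\mu_{q-1}$ or $\mu_{q-2}$ is $\pm\varepsilon\zeta\psi$. It occurs in $\mu_{q-t}$, and has $\beta_t$-Hölder constant at most $C\kappa$ if $\beta_t>0$. Thus A.1 and A.4 hold for small $\kappa$.

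*The values of $\theta$ are separated.* By (3.19) and (3.21), the means of $\theta=\int\mu_q$ under the two priors differ by

$$4\Delta:=2\binom qt\eta^t\varepsilon\,\mathcal E(\zeta\xi^t)\int\psi^{t+1}\ \ge\ \frac{\kappa^{t+1}}C\,N^{-r_t}$$

Under either prior, $\theta$ is a sum of $h^{-m}$ independent terms of the form $h^m(\pi_q(0)+\mathcal O(\eta))$. Its variance is at most $Ch^m\eta^2\le C\eta^2/N=o(\Delta^2)$. By Chebyshev's inequality, $\theta$ lies within $\Delta$ of its prior mean with probability tending to one.

*The distributions of the data are close.* Condition on $X_1,\dots,X_N$. Under either mixture, the responses in different cubes are independent. In a cube containing $k$ points, their joint density $g_\pm$ relative to $\nu^k$ is the expectation over $(\xi,\zeta)$ of a product of $k$ factors (3.20). In particular $g_\pm\ge2^{-k}$.

Expand this product into $3^k$ terms. Those containing an even power of $\varepsilon$ cancel in $g_+-g_-$. Any other term has a factor $\eta^i\,\mathcal E(\zeta\xi^i)$ for some $i$, and by (3.19) it vanishes unless $i\ge t$. Therefore $g_+=g_-$ when $k\le t$, while for $k>t$ we have $|g_+-g_-|\le C3^k\eta^t\varepsilon$ and

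$$\int\big(\sqrt{g_+}-\sqrt{g_-}\big)^2d\nu^k\le C\,18^k\,\eta^{2t}\varepsilon^2$$

The squared Hellinger distance is subadditive over independent components, and a given cube contains $k$ points with probability at most $(Nh^m)^k/k!$. The explanatory points have the same distribution under both priors. Averaging over them, the squared Hellinger distance between the two mixtures is at most

$$Ch^{-m}\eta^{2t}\varepsilon^2\sum_{k>t}\frac{(18Nh^m)^k}{k!}\le C\kappa^{2t+2}N^{t+1}h^{tm+2s}\le C\kappa^{2t+2}$$

For small $\kappa$, their total variation distance is thus at most $1/4$.

Finally, consider the test that selects the prior whose mean value of $\theta$ is nearer to $\hat\theta$. Its two error probabilities sum to at least $3/4$. If it errs while $\theta$ is within $\Delta$ of its prior mean, then $|\hat\theta-\theta|\ge\Delta$. Under one of the priors, this last event therefore has probability at least $3/8-o(1)$, which proves (3.18). $\square$

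Theorems 3.6 and 3.7 together give the following.

**Corollary 3.8.** *For every $q\ge3$ and $m\ge1$, the minimax error subject to A.1–A.4 satisfies*

$$N^{-r}/C\le\mathcal R_N\le CN^{-r}$$

*for all sufficiently large $N$, unless $\beta_2=0$, $\beta_1<\alpha$ and $r_2\le r_1$. In that case $N^{-r}/C\le\mathcal R_N\le CN^{-r}\log N$.*

## 4. Practical Considerations

The estimator $\Gamma_N^*$ does not use $a$, $b$, $M$ or $S$. It does use $\beta_1$ and $\beta_2$, which will seldom be known. At the price of a logarithmic factor, the types can instead be selected from the data by hard thresholding (Donoho & Johnstone 1994). With $c_n=(2/\alpha)\log_2n$ and $\Lambda=(\log n)^{q+d}$, define

$$\tilde\Gamma_N=Z+V_\emptyset+\sum_{\tau\ne\emptyset,\ c(\tau)\le c_n}V_\tau\,\mathbf 1_{\{|V_\tau|>2\Lambda\sigma_\tau\}}\tag{4.1}$$

This depends only on the data and on $m$, $q$ and $\alpha$.

**Corollary 4.1.** *For every $\beta_1,\beta_2\in[0,\alpha]$, uniformly over the distributions satisfying A.1–A.4,*

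$$\tilde\Gamma_N=\mathcal E(R^q)+\mathcal O_P\big(N^{-r}(\log N)^{q+d+1}\big)\quad\text{as}\quad N\to\infty$$

*Proof.* Work on the event $G$. The sum in (4.1) has $\mathcal O(\Lambda)$ terms. By Lemmas 3.2 and 3.3 and Chebyshev's inequality, with probability $1-\mathcal O(1/\Lambda)$ we have $|V_\tau-\Delta_\tau|\le\Lambda\sigma_\tau$ for all of them. A retained term then has $|\Delta_\tau|\ge\Lambda\sigma_\tau$, and a discarded term has $|\Delta_\tau|\le3\Lambda\sigma_\tau$. In either case, the summand differs from $\Delta_\tau$ by at most

$$3\min\{|\Delta_\tau|,\Lambda\sigma_\tau\}\le C\Lambda\min\{\delta_\tau,\sigma_\tau\}$$

Also $V_\emptyset=\theta_K+\Delta_\emptyset+\mathcal O_P(n^{-1/2})$. The result follows from (3.12), (3.17) and Lemmas 3.4 and 3.5. $\square$

Both of our estimators involve U-statistics of high order, and the constants in our bounds are large. We do not claim that they match the $\mathcal O(N\log N)$ running time of (1.2), or that they are more accurate at moderate sample sizes.

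### (a) Covariance

The proof of Theorem 3.6 does not use $q\ge3$. For $q=2$, condition A.4 holds automatically with $\beta_1=\beta_2=\alpha$, because $\mu_1=0$ and $\mu_0=1$. Suppose that each coordinate of a vector response satisfies A.1–A.3 with $q=2$. We can apply $\Gamma_N^*$ to sums and differences of coordinates and use

$$4\,\mathcal E\big(R^{(i)}R^{(k)}\big)=\mathcal E\big(R^{(i)}+R^{(k)}\big)^2-\mathcal E\big(R^{(i)}-R^{(k)}\big)^2$$

This estimates each entry of $\mathcal E(RR^T)$ with root mean squared error $\mathcal O(N^{-1/2}+N^{-4\alpha/(m+4\alpha)})$, without any smoothness condition on the conditional covariance.

## 5. Conclusion

Subject to A.1–A.4, we have determined the minimax exponent for estimating every residual moment of order $q\ge3$, and the exact rate outside one boundary case. For a Lipschitz regression function and a positive Lipschitz density on a convex body, the term $N^{-1/m}$ in the error bound of Evans & Jones improves to $N^{-4/(m+4)}$ for independent noise and to $N^{-2/(m+2)}$ for general heteroscedastic noise satisfying A.3, whenever $m\ge3$. Smoothness of just two conditional moments is enough to pass from the slower of these rates to the faster.

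We have not settled whether a logarithmic factor is necessary in the exceptional case. Nor have we determined the rates when $f$ is smoother than Lipschitz, when the conditional moments are smoother than $f$, or when the density is less smooth than $f$.
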